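# Superiority of the Bi-Level Query Method: A Short Proof via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kang, Ren, Feinberg, and Papalambros (2019, Appendix A) study when a questionnaire about both form and purchase predicts utility better than one about purchase alone. This note gives a short proof of their result. Equation numbers beginning with "A" refer to their appendix.

Stack the form features and product attributes of $N$ questions in $X\in\mathbb R^{N\times d_x}$ and $U\in\mathbb R^{N\times d_u}$. Their *form* and *preference* models are

$$s=X\beta+\varepsilon_s,\qquad y=b_s s+Ub_u+\varepsilon_y,\qquad \beta\ne0. \tag{1}$$

The single-level questionnaire has $N=N_1$, and the bi-level one has $N=N_2=\alpha N_1$. Both estimate $b=(b_s\beta,b_u)\in\mathbb R^d$, where $d=d_x+d_u$. Their generalization errors $L_1$ and $L_2$ are the values of $\mathbb E[(\hat b^Tw-b^Tw)^2]$ at an independent test input $w$.

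Write $\|\cdot\|$ for the Euclidean norm and fix $q\ge1$. We use the following parts of their setting.

- **(H1)** The matrix $D=[X,U]$ satisfies $D^TD=NI$, and $\mathbb E[ww^T]=I$. We regard $D$ as fixed. A random design independent of the errors is handled by conditioning.
- **(H2)** The vectors $\varepsilon_s$ and $\varepsilon_y$ are independent. Each has i.i.d. centered entries, with variances $\sigma_s^2\ge0$ and $\sigma_y^2>0$, respectively.
- **(H3)** The form errors are of one of two kinds:
  - *Truncated:* $|\varepsilon_s^i\,\beta^Tx^i|\le q\sigma_s\|\beta\|_1$ almost surely for every row $x^i$ of $X$.
  - *Normal:* they are normally distributed, $\sigma_s>0$, and $N_2\ge d_u+3$.

Kang et al. begin with normal errors and switch to truncated errors, in Eq. (A25), to carry out their proof. We treat both.

**Theorem.** *Put $\gamma=\|\beta\|^2-q\sigma_s\|\beta\|_1$ and $\Delta=\alpha d-d_u-1$. If $\gamma>0$, then*

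$$L_1=\frac{(\sigma_y^2+b_s^2\sigma_s^2)\,d}{N_1},\qquad 
L_2\le\bar L_2:=\frac{\sigma_y^2}{N_2}\left(d_u+\frac{\|\beta\|^2}{\gamma}\right)+\frac{b_s^2\sigma_s^2d_x}{N_2}. \tag{2}$$

*For fixed $d_x,d_u,\alpha,q,b_s$, this has two consequences:*

- **If $\Delta>0$, then $L_2<L_1$ for all sufficiently large $\|\beta\|_1/\sigma_s$ and sufficiently small $\sigma_s^2/\sigma_y^2$.**
- **If $\sigma_s=0$, then $L_2=\bar L_2$ and $L_1-L_2=\Delta\sigma_y^2/N_2$. The bi-level questionnaire therefore wins exactly when $\Delta>0$.**

The quantity $\bar L_2$ is the large-sample approximation (A44) to the original bound (A43), obtained there by dropping two nonnegative terms. Here it is itself a finite-sample bound, so Eq. (2) implies (A43). The condition on $\Delta$ is implicit in (A45) but missing from the original verbal summary. That summary is false without it (Section 4.1).

The original argument bounds the variances of $\hat b_s$ and $\hat b_u$ separately. It uses block matrix inverses, a random-matrix lemma, a tail bound for products of normals, and numerical integration. We keep the two estimation errors together. Only one scale-free ratio is then left to bound, and in the truncated model this takes only the distance from a point to a line.

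The efficiency gain from observing an intermediate variable goes back at least to Cox (1960). Three later results are close to the theorem, though none gives Eq. (2):

1. Koh et al. (2020, Proposition 1) make an asymptotic comparison for linear concept bottleneck models, without the attributes $U$.
2. Gupta, Lipton, and Childers (2021, Section 5) bound the variance of the same product estimator for scalar Gaussian regressors.
3. Karlsson et al. (2022, Theorem 1) use Rao–Blackwellization to show that composed regressions dominate direct regression in Gaussian chains at equal sample sizes.

The tools used below are classical. The residual formula in Section 3.2 is that of Frisch and Waugh (1933) and Lovell (1963). For the integral formula for a negative moment in Section 3.4, see Cressie et al. (1981). Section 2 is the standard calculation, also made by Kang et al.

## 2 Case 1: Single-Level Questionnaire

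### 2.1 Data and prediction

Only $y=Db+(b_s\varepsilon_s+\varepsilon_y)$ is recorded. Ordinary least squares (OLS) gives

$$\hat b-b=D^T(b_s\varepsilon_s+\varepsilon_y)/N_1,$$

which is centered with covariance $(\sigma_y^2+b_s^2\sigma_s^2)I/N_1$.

### 2.2 Generalization error

By (H1), the generalization error of any estimate $\hat b$ equals

$$\mathbb E\|\hat b-b\|^2=\frac1N\,\mathbb E\|D(\hat b-b)\|^2. \tag{3}$$

Taking the trace of the covariance above gives the formula for $L_1$.

## 3 Case 2: Bi-Level Questionnaire

### 3.1 Data

Both $s$ and $y$ are recorded. OLS of $s$ on $X$ gives $\hat\beta$, and OLS of $y$ on $[s,U]$ gives $(\hat b_s,\hat b_u)$. The estimate of $b$ is $\hat b=(\hat b_s\hat\beta,\hat b_u)$.

Let $P_X$ and $P_U$ be the orthogonal projections onto the column spaces of $X$ and $U$. These spaces are perpendicular by (H1). Set

$$r=s-P_Us.$$

Section 3.4 checks that $r\neq0$ almost surely, so the estimates are well defined.

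### 3.2 Prediction and uncertainty

The residual $y-\hat b_ss-U\hat b_u$ is perpendicular to $r$ and to the columns of $U$. Since $r^TU=0$ and $r^Ts=\|r\|^2$, this says

$$\delta:=\hat b_s-b_s=\frac{r^T\varepsilon_y}{\|r\|^2},\qquad U(\hat b_u-b_u)=P_U\varepsilon_y-\delta P_Us .$$

Also $X\hat\beta=P_Xs=X\beta+P_X\varepsilon_s$. Hence

$$D(\hat b-b)=b_sP_X\varepsilon_s+P_U\varepsilon_y+\delta\,(P_Xs-P_Us). \tag{4}$$

### 3.3 Generalization error

Condition on $s$. The first term in Eq. (4) is then constant. The other two are centered, and they are uncorrelated because

$$\mathbb E[\delta P_U\varepsilon_y\mid s]=\sigma_y^2P_Ur/\|r\|^2=0.$$

The three mean squares therefore add. Since $\mathbb E[\delta^2\mid s]=\sigma_y^2/\|r\|^2$, averaging over $s$ and using Eq. (3) gives

$$N_2L_2=b_s^2\sigma_s^2d_x+\sigma_y^2(d_u+\kappa),\qquad 
\kappa:=\mathbb E\,\frac{\|P_Xs\|^2+\|P_Us\|^2}{\|r\|^2}\le\mathbb E\,\frac{\|s\|^2}{\|r\|^2}. \tag{5}$$

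### 3.4 Upper bound of the generalization error

To obtain Eq. (2), it remains to show that $\kappa\le\|\beta\|^2/\gamma$. Put $m=X\beta$, so that $\|m\|^2=N_2\|\beta\|^2$ and $P_Um=0$.

**Truncated errors.** Let $K$ be the common essential supremum of the $|\varepsilon_s^i|$. Some entry $\beta^Tx^i$ of $m$ has absolute value at least $\|\beta\|$, so (H3) gives $K\|\beta\|\le\|\beta\|^2-\gamma$. Thus $K<\|\beta\|$ and $K^2\le\|\beta\|^2-\gamma$. Almost surely, then,

$$\|\varepsilon_s\|^2\le\|m\|^2-N_2\gamma,$$

and in particular $s\ne0$.

The distance from $m$ to the line spanned by $s$ is at most $\|m-s\|=\|\varepsilon_s\|$. Pythagoras, the identity $m^Ts=m^Tr$, and Cauchy–Schwarz now give

$$N_2\gamma\le\|m\|^2-\|\varepsilon_s\|^2\le\frac{(m^Ts)^2}{\|s\|^2}\le N_2\|\beta\|^2\,\frac{\|r\|^2}{\|s\|^2}. \tag{6}$$

So $r\neq0$ and $\|s\|^2/\|r\|^2\le\|\beta\|^2/\gamma$. This proves Eq. (2) in the model used in the original proof.

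**Normal errors.** Now $P_Us=P_U\varepsilon_s$ is independent of $r$. The vector $r$ is spherical normal with mean $m$ in a space of dimension $N_2-d_u\ge3$, so $r\ne0$ almost surely.

Let $z$ be the projection of $r/\sigma_s$ onto a three-dimensional subspace of that space containing $m$, and put $\lambda=\|m\|^2/\sigma_s^2$. Use $\|z\|^{-2}=\int_0^\infty e^{-t\|z\|^2}dt$, evaluate the Gaussian expectation, and substitute $v=(1+2t)^{-1/2}$:

$$\mathbb E\|z\|^{-2}=\int_0^\infty\frac{e^{-\lambda t/(1+2t)}}{(1+2t)^{3/2}}\,dt=\int_0^1e^{-\lambda(1-v^2)/2}\,dv\le\int_0^1e^{-\lambda(1-v)/2}\,dv\le\frac2\lambda .$$

With $\tau=\sigma_s/\|\beta\|$, we have $\lambda=N_2/\tau^2$ and $0<\gamma/\|\beta\|^2\le1-\tau$. Since $\|s\|^2=\|r\|^2+\|P_Us\|^2$ and $d_u<N_2$,

$$\kappa\le1+d_u\sigma_s^2\,\mathbb E\|r\|^{-2}\le1+2\tau^2\le1+\tau+\tau^2\le\frac1{1-\tau}\le\frac{\|\beta\|^2}{\gamma}.$$

Thus Eq. (2) also holds without truncation.

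## 4 Comparison between $L_2$ and $L_1$

Subtracting the expressions in Eq. (2) gives

$$L_1-L_2\ge L_1-\bar L_2=\frac{\sigma_y^2}{N_2}\left[\Delta-\left(\frac{\|\beta\|^2}{\gamma}-1\right)-(d_x-\alpha d)\,b_s^2\,\frac{\sigma_s^2}{\sigma_y^2}\right]. \tag{7}$$

This is Eq. (A45), with the factor $b_s^2$ from (A11) and (A44) restored. For $\alpha<1$, criterion (A46) says that the bracket is nonnegative in the case $d_u=0$, $b_s^2=1$.

### 4.1 Remark 1: Noiseless form responses

If $\sigma_s=0$, then $s=r=P_Xs$, so $\kappa=1=\|\beta\|^2/\gamma$. Hence $L_2=\bar L_2$ and $L_1-L_2=\Delta\sigma_y^2/N_2$, as the theorem states.

The condition $d_x\ge1/\alpha$ in Remark 1 of Kang et al. overlooks $d_u$. Take $d_x=d_u=2$, $N_1=16$, and $N_2=8$, with nonconstant columns of normalized Hadamard matrices as the designs. Their condition holds, yet

$$L_1=\sigma_y^2/4<3\sigma_y^2/8=L_2 .$$

The correction does not affect the values $d_x=19$, $d_u=2$, $\alpha=1/2$ that appear in their appendices, for which $\Delta=7.5$.

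### 4.2 Remark 2: Noisy form responses

Let $\rho=\|\beta\|_1/\sigma_s$ and suppose $\rho>qd_x$. From $\|\beta\|_1^2\le d_x\|\beta\|^2$ we get $\gamma/\|\beta\|^2\ge1-qd_x/\rho>0$. By Eq. (7), $L_2<L_1$ whenever

$$\frac{qd_x}{\rho-qd_x}+(d_x-\alpha d)\,b_s^2\,\frac{\sigma_s^2}{\sigma_y^2}<\Delta. \tag{8}$$

If $\Delta>0$, this holds once $\rho$ is large enough and $\sigma_s^2/\sigma_y^2$ is small enough. The theorem is proved. ■

### 4.3 Remark 3: Sample size under normal errors

The restriction $N_2\ge d_u+3$ in the normal model is necessary when $d_u\ge1$. Otherwise $r$ has a positive continuous density in dimension one or two, so $\kappa\ge d_u\sigma_s^2\,\mathbb E\|r\|^{-2}=\infty$ and $L_2=\infty$. When $d_u=0$ the restriction can be dropped, since then $r=s$ and $\kappa\le1$.

## References

[1] Cox, D. R. "Regression analysis when there is prior information about supplementary variables." *Journal of the Royal Statistical Society, Series B* 22 (1960): 172–176.

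[2] Cressie, N., A. S. Davis, J. L. Folks, and G. E. Policello. "The moment-generating function and negative integer moments." *The American Statistician* 35 (1981): 148–150.

[3] Frisch, R., and F. V. Waugh. "Partial time regressions as compared with individual trends." *Econometrica* 1 (1933): 387–401.

[4] Gupta, S., Z. C. Lipton, and D. Childers. "Estimating treatment effects with observed confounders and mediators." *UAI* (2021). arXiv:2003.11991.

[5] Kang, N., Y. Ren, F. Feinberg, and P. Papalambros. "Form + Function: Optimizing aesthetic product design via adaptive, geometrized preference elicitation." arXiv:1912.05047 (2019).

[6] Karlsson, R. K. A., M. Willbo, Z. Hussain, R. G. Krishnan, D. Sontag, and F. D. Johansson. "Using time-series privileged information for provably efficient learning of prediction models." *AISTATS* (2022). arXiv:2110.14993.

[7] Koh, P. W., T. Nguyen, Y. S. Tang, S. Mussmann, E. Pierson, B. Kim, and P. Liang. "Concept bottleneck models." *ICML* (2020). arXiv:2007.04612.

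[8] Lovell, M. C. "Seasonal adjustment of economic time series and multiple regression analysis." *Journal of the American Statistical Association* 58 (1963): 993–1010.
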